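# A Relaxed Tseng's Algorithm with Extrapolation from the Past for Pseudo-monotone Variational Inequalities: Stepsizes up to 1/L

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tseng's algorithm with extrapolation from the past and relaxation parameters $\rho_n$, applied to a solvable variational inequality in a Hilbert space. On the feasible set, the operator is $L$-Lipschitz and either monotone, or pseudo-monotone and sequentially weak-to-weak continuous. For a constant stepsize $\lambda<1/(2L)$ we prove weak convergence for every $(\rho_n)\subseteq[0,1]$ with divergent sum, which answers a question of Tongnoi. With suitable under-relaxation every $\lambda<1/L$ is admissible, and the bound $1/L$ is optimal. Variable stepsizes are allowed under conditions coupling them to $\rho_n$. For constant parameters, weak convergence holds whenever $\lambda L\le\min\{1-\rho/2,\,1/\rho-1/2\}$. This closed region is exact for a larger class of problems, in which pseudo-monotonicity is required only at the solutions.

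2020 *Mathematics Subject Classification.* 47J20, 65K15, 47H05.

*Key words and phrases.* variational inequalities, pseudo-monotonicity, Tseng's algorithm, extrapolation from the past, relaxation.

## 1. Introduction

Many equilibrium and saddle point problems can be written as variational inequalities. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $F\colon\mathscr H\to\mathscr H$. The problem $\mathrm{VI}(F,C)$ is to

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge 0,\quad\forall\,y\in C. \tag{1.1}$$

We write $\Omega$ for its solution set, $P_C$ for the projection onto $C$, and $L$ for a Lipschitz constant of $F$.

One iteration of Korpelevich's extragradient method [8] costs two projections and two evaluations of $F$. Popov [11] saved one evaluation by reusing an earlier value of $F$, while Tseng's forward-backward-forward algorithm (FBF) [16] saves one projection. Combining the two ideas gives Tseng's algorithm with extrapolation from the past (FBF-EP),

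$$y_n=P_C(x_n-\lambda_nF(y_{n-1})),\qquad x_{n+1}=y_n+\lambda_n(F(y_{n-1})-F(y_n)), \tag{1.2}$$

see [3]. For a constant stepsize this is the forward-reflected-backward method of Malitsky and Tam [9].

Tongnoi [14, Theorem 3.1] proved that (1.2) converges weakly if $\Omega\ne\emptyset$, if $F$ is pseudo-monotone, Lipschitz and sequentially weak-to-weak continuous on $\mathscr H$, and if

$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\frac1{2L}.$$

For the same operators, Boţ, Csetnek and Vuong [4] had shown that FBF admits stepsizes up to $1/L$, together with relaxation parameters $\rho_n\in[0,1]$ satisfying $\liminf\rho_n>0$. Weak convergence of the corresponding relaxation of FBF-EP,

$$\begin{aligned} y_n&=P_C(x_n-\lambda_nF(y_{n-1})),\\ x_{n+1}&=(1-\rho_n)x_n+\rho_n\big(y_n+\lambda_n(F(y_{n-1})-F(y_n))\big),\end{aligned} \tag{1.3}$$

is posed as an open question in [14], for both monotone and pseudo-monotone operators.

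Some cases of (1.3) with constant parameters have been studied. For $C=\mathscr H=\mathbb R^p$ it is the optimistic method with two stepsizes considered by Böhm [2] and by Choudhury, Gorbunov and Loizou [6]. In that unconstrained setting it is known that under-relaxation permits stepsizes near $1/L$. For inclusions in $\mathbb R^p$ with a weak Minty solution, Tran-Dinh and Nguyen-Trung [15] obtained best-iterate rates for a family of methods that includes (1.3) with constant under-relaxation. For $\rho_n\equiv1$, Shehu [12] showed that the method can fail on monotone inclusions as soon as $\lambda\ge1/(2L)$.

We prove the following for solvable problems in which, on $C$, the operator $F$ is Lipschitz and either monotone, or pseudo-monotone and sequentially weak-to-weak continuous.

1. For a constant stepsize $\lambda<1/(2L)$, the method (1.3) converges weakly for every sequence $(\rho_n)\subseteq[0,1]$ with $\sum\rho_n=+\infty$. This answers the question in [14].
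2. With suitable under-relaxation, it converges weakly for every $\lambda<1/L$. Thus the whole stepsize range of FBF is available under constraints with one evaluation of $F$ per iteration. No prescribed relaxation sequence extends this range.
3. For constant parameters it converges weakly whenever $\lambda L\le\min\{1-\rho/2,\,1/\rho-1/2\}$. In particular, (1.2) converges at $\lambda=1/(2L)$, in contrast with the case of general monotone inclusions.

The first two statements follow from Theorem 3.1, which allows variable stepsizes and contains [14, Theorem 3.1]. Our proofs work under the weaker assumptions (A1)–(A3) of Section 2, and for that class the region in the third statement is exact (Theorem 3.5). For the pseudo-monotone subclass and constant $\rho\le1$, we determine the best stepsize bound only up to the factor $(1-\rho^2/4)^{-1/2}$. Section 4 contains the counterexamples.

## 2. Preliminaries

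Weak convergence is denoted by $\rightharpoonup$, and $t_+=\max\{t,0\}$.

**Definition 2.1.** The operator $F$ is *monotone* on $C$ if $\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y\in C$. It is *pseudo-monotone* on $C$ if, for all $x,y\in C$,

$$\langle F(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge0.$$

It is *sequentially weak-to-weak continuous* on $C$ if $z_k\in C$ and $z_k\rightharpoonup z$ imply $F(z_k)\rightharpoonup F(z)$.

We use four standard results.

**Theorem 2.2.** [1] *The set $C$ is weakly closed and $P_C$ is nonexpansive. A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in C$.*

**Lemma 2.3.** [5] *Let $\alpha_n,\beta_n,\epsilon_n\ge0$ satisfy $\alpha_{n+1}\le\alpha_n-\beta_n+\epsilon_n$ and $\sum\epsilon_n<+\infty$. Then $(\alpha_n)$ converges and $\sum\beta_n<+\infty$.*

**Proposition 2.4.** [7, Lemma 2.1] *If $F$ is continuous and pseudo-monotone on $C$, then a point $x\in C$ lies in $\Omega$ if and only if $\langle F(y),y-x\rangle\ge0$ for all $y\in C$.*

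**Lemma 2.5.** [10] *Let $\emptyset\ne S\subseteq\mathscr H$. Suppose that $\|x_n-z\|$ converges for each $z\in S$ and that all weak sequential cluster points of $(x_n)$ lie in $S$. Then $(x_n)$ converges weakly to a point of $S$.*

Our assumptions on the problem are the following.

- **(A1)** $F$ is Lipschitz continuous on $C$ with constant $L>0$.
- **(A2)** $\Omega\ne\emptyset$, and $\langle F(y),y-x^*\rangle\ge0$ for all $y\in C$ and $x^*\in\Omega$.
- **(A3)** If $z_k\in C$, $z_k\rightharpoonup z$, $\|u_k\|\to0$ and $\langle F(z_k)-u_k,y-z_k\rangle\ge0$ for all $y\in C$ and all $k$, then $z\in\Omega$.

Condition (A2) is pseudo-monotonicity at the solutions, as used in [13]; see also [4]. In finite dimensions, (A3) follows from (A1) by passing to the limit. The next proposition shows that the problems of [14] satisfy all three assumptions.

**Proposition 2.6.** *Let $\Omega\ne\emptyset$ and let (A1) hold. Suppose that, on $C$, the operator $F$ is either monotone, or pseudo-monotone and sequentially weak-to-weak continuous. Then (A2) and (A3) hold.*

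*Proof.* Condition (A2) follows from pseudo-monotonicity. For sequences as in (A3), we have $z\in C$ and

$$\liminf_{k\to\infty}\langle F(z_k),y-z_k\rangle\ge0,\quad\forall\,y\in C. \tag{2.1}$$

If $F$ is monotone, then (2.1) gives $\langle F(y),y-z\rangle\ge0$ for all $y\in C$, so $z\in\Omega$ by Proposition 2.4.

In the second case, suppose that $\langle F(z),y-z\rangle<0$ for some $y\in C$. By continuity there is $t\in(0,1)$ such that $y'=z+t(y-z)$ satisfies $\langle F(y'),y-z\rangle<0$. Then

$$\langle F(y'),z_k-y'\rangle\to-t\langle F(y'),y-z\rangle>0.$$

Pseudo-monotonicity gives $\langle F(z_k),z_k-y'\rangle\ge0$ for large $k$. Hence

$$\langle F(z_k),y-z_k\rangle\le\langle F(z_k),y-y'\rangle\to(1-t)\langle F(z),y-z\rangle<0,$$

which contradicts (2.1). □

## 3. Main results

The interaction between stepsizes and relaxation is measured by

$$\sigma_n:=1-(1-\rho_n)\frac{\lambda_n}{\lambda_{n+1}}. \tag{3.1}$$

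If the stepsize is constant, then $\sigma_n=\rho_n$. If $\rho_n=1$, then $\sigma_n=1$ for any stepsizes.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\lambda_n>0$ and $\rho_n\in[0,2]$ satisfy*

$$0<\liminf_{n\to\infty}\lambda_n\le\bar\lambda:=\limsup_{n\to\infty}\lambda_n<\frac1L,\qquad\sum_{n\ge0}\rho_n=+\infty.$$

*Suppose that one of the following conditions holds.*

**(P1)** *$\sigma_n\ge0$ for all large $n$, and*

$$\bar\lambda<\frac1{2L},\qquad\limsup_{n\to\infty}\rho_n<\frac2{1+2\bar\lambda L}.$$

**(P2)** *$\rho_n\le1$ and $\sigma_n>0$ for all large $n$, and*

$$\limsup_{n\to\infty}\Big(\sigma_n+\lambda_nL+\frac{\sigma_n}{\sigma_{n+1}}\lambda_{n+1}L\Big)<2.$$

*Then, for all $x_0,y_{-1}\in\mathscr H$, the sequences $(x_n)$ and $(y_n)$ generated by (1.3) converge weakly to the same point of $\Omega$.*

*The idea of the proof.* Besides testing the projection inequality at a solution, as in [14], we test it at the neighbouring iterates. Under (P1), this lets us show that $\|x_n-x^*\|^2$ decreases after adding a multiple of

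$$\big(\|y_n-y_{n-1}\|-\|x_n-y_n\|\big)_+^2.$$

The formula for this correction does not involve $\rho_n$, so the relaxation parameters may oscillate freely. Under (P2) we use a quadratic function closely related to the one in [9].

*Proof.* **Step 1: basic relations.** Fix $x^*\in\Omega$. Put $\ell_n=\lambda_nL$ and

$$\begin{gathered}v_n=x_n-y_n,\qquad d_n=y_n-y_{n-1},\qquad g_n=x_{n+1}-y_n,\\ e_n=\lambda_n(F(y_n)-F(y_{n-1})),\qquad w_n=v_n+e_n,\qquad t_n=\|v_n\|+\|d_n\|.\end{gathered}$$

Then $x_{n+1}=x_n-\rho_nw_n$ and

$$g_n=(1-\rho_n)v_n-\rho_ne_n=(1-\rho_n)w_n-e_n=v_{n+1}+d_{n+1}. \tag{3.2}$$

From now on $n\ge1$, so that $y_{n-1},y_n\in C$ and

$$\|e_n\|\le\ell_n\|d_n\|. \tag{3.3}$$

Theorem 2.2 gives

$$\langle v_n-\lambda_nF(y_{n-1}),y-y_n\rangle=\langle w_n-\lambda_nF(y_n),y-y_n\rangle\le0,\quad\forall\,y\in C. \tag{3.4}$$

Taking $y=x^*$ and using (A2), we get

$$\langle w_n,y_n-x^*\rangle\ge0. \tag{3.5}$$

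Expand the squared norms of $x_{n+1}-x^*=g_n+(y_n-x^*)$ and $x_n-x^*=v_n+(y_n-x^*)$. Since $g_n-v_n=-\rho_nw_n$, inequality (3.5) yields

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\|v_n\|^2+\|g_n\|^2. \tag{3.6}$$

Next use (3.4) at index $n$ with $y=y_{n+1}$, and at index $n+1$ with $y=y_n$. This gives

$$\frac1{\lambda_n}\langle w_n,d_{n+1}\rangle\le\langle F(y_n),d_{n+1}\rangle\le\frac1{\lambda_{n+1}}\langle v_{n+1},d_{n+1}\rangle. \tag{3.7}$$

Take the inner product of the last equality in (3.2) with $d_{n+1}$ and apply (3.7). We obtain

$$\|d_{n+1}\|^2+\sigma_n\langle v_{n+1},d_{n+1}\rangle\le-\langle e_n,d_{n+1}\rangle\qquad\text{whenever }\rho_n\le1. \tag{3.8}$$

**Step 2: a one-step inequality.** Put $s_n=(\|d_n\|-\|v_n\|)_+$. By (3.2), we always have $s_{n+1}\le\|g_n\|$. We claim that if $\rho_n\le1$, $\sigma_n\ge0$ and $\ell_n,\ell_{n+1}\le1/2$, then

$$\|g_n\|^2+s_{n+1}^2\le\|v_n\|^2+s_n^2-\frac{\rho_n}2\big(\|v_n\|-s_n\big)^2. \tag{3.9}$$

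Write $\tau=1-\rho_n$, $\vartheta=2\ell_n\le1$, $\nu=\|v_n\|$, $G=\|g_n\|$, $\delta=\|d_{n+1}\|$ and

$$R=\tfrac12(\nu+s_n)=\tfrac12\max\{\|v_n\|,\|d_n\|\}.$$

By (3.3), $\|e_n\|\le\vartheta R\le R$. Hence (3.2) and $\nu\le2R$ give

$$G-R\le\tau(\nu-R)\le\tau R. \tag{3.10}$$

We first prove that

$$G+s_{n+1}\le2R. \tag{3.11}$$

If $s_{n+1}=0$, this follows from (3.10). So let $s_{n+1}=\delta-\|v_{n+1}\|>0$. Since $\|v_{n+1}\|\ge|G-\delta|$, we have $G+s_{n+1}\le2\min\{G,\delta\}$. It therefore remains to treat the case

$$\xi:=G-R>0,\qquad\zeta:=\delta-R>0.$$

Let $p=\langle v_{n+1},d_{n+1}\rangle/\delta$ and $\gamma=\langle g_n,d_{n+1}\rangle/\delta=\delta+p$. Then $\gamma\ge s_{n+1}>0$. By (3.8),

$$\delta+\sigma_np\le\vartheta R\le R.$$

Thus $\sigma_np\le-\zeta<0$, and $0\le\sigma_n\le1$ implies $p\le-\zeta$. Moreover, $\ell_{n+1}\le1/2$ gives $1-\sigma_n=\tau\ell_n/\ell_{n+1}\ge\tau\vartheta$. Consequently,

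$$0<\gamma=(\delta+\sigma_np)+(1-\sigma_n)p\le\vartheta(R-\tau\zeta),$$

and so $\gamma\le R-\tau\zeta$. Using $\xi\le\tau R$ from (3.10), we find

$$\delta(G-\gamma)\ge(R+\zeta)(\xi+\tau\zeta)\ge\zeta\xi+\tau R\zeta\ge2\xi\zeta.$$

It follows that

$$\|v_{n+1}\|^2=\|g_n-d_{n+1}\|^2=(G-\delta)^2+2\delta(G-\gamma)\ge(\xi-\zeta)^2+4\xi\zeta=(\xi+\zeta)^2.$$

Hence $G+s_{n+1}=2R+\xi+\zeta-\|v_{n+1}\|\le2R$, which proves (3.11).

If $G\le R$, then $G^2+s_{n+1}^2\le2G^2\le2R^2$. If $G>R$, then (3.11) gives $G^2+s_{n+1}^2\le2R^2+2(G-R)^2$. In both cases, by (3.10),

$$G^2+s_{n+1}^2\le2R^2+2\tau^2(\nu-R)^2=\nu^2+s_n^2-\frac{1-\tau^2}2(\nu-s_n)^2.$$

Since $1-\tau^2\ge\rho_n$, this proves (3.9).

**Step 3: descent under (P1).** Choose $c\in(2\bar\lambda L,1)$ and $\bar\rho\in[1,2/(1+c))$ such that, for all large $n$,

$$\ell_n\le c/2,\qquad\rho_n\le\bar\rho,\qquad\sigma_n\ge0.$$

Keep the notation $\nu=\|v_n\|$ and $G=\|g_n\|$. By (3.3), $\|e_n\|\le\frac c2(\nu+s_n)$.

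Suppose first that $\rho_n\le1$. Convexity of the square, with weights $c$ and $1-c$, gives

$$\|e_n\|^2\le\Big(c\nu+\frac c2(s_n-\nu)\Big)^2\le c\nu^2+\frac{c^2}{4(1-c)}(\nu-s_n)^2.$$

Therefore

$$G^2\le(1-\rho_n)\nu^2+\rho_n\|e_n\|^2\le\nu^2-\rho_n(1-c)\nu^2+\frac{\rho_nc^2}{4(1-c)}(\nu-s_n)^2.$$

Multiply this by $1-c$ and add $c$ times (3.9). As $c/2-c^2/4\ge c/4$, we obtain

$$G^2+cs_{n+1}^2\le\nu^2+cs_n^2-\rho_n\Big((1-c)^2\nu^2+\frac c4(\nu-s_n)^2\Big). \tag{3.12}$$

Suppose next that $1<\rho_n\le\bar\rho$. Put $q=\bar\rho(1+c)/2<1$, and note that $\bar\rho-1\le q(1-c)/(1+c)$. By (3.2),

$$G\le(\bar\rho-1)\nu+\frac{\bar\rho c}2(\nu+s_n)\le q\,\frac{\nu+cs_n}{1+c}.$$

Since $s_{n+1}\le G$, convexity of the square gives

$$G^2+cs_{n+1}^2\le(1+c)G^2\le q^2(\nu^2+cs_n^2). \tag{3.13}$$

The quadratic form multiplying $\rho_n$ in (3.12) is positive definite in $(\nu,s_n)$, and $t_n\le2\nu+s_n$. Combining (3.6) with (3.12) and (3.13), we find $\eta>0$ such that, for all large $n$,

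$$\|x_{n+1}-x^*\|^2+cs_{n+1}^2\le\|x_n-x^*\|^2+cs_n^2-\eta\rho_nt_n^2.$$

By Lemma 2.3, $\|x_n-x^*\|^2+cs_n^2$ converges and $\sum\rho_nt_n^2<+\infty$.

**Step 4: descent under (P2).** For large $n$ we have $0<\sigma_n\le1$ and $\ell_n<1$. Define

$$E_n=\|x_n-x^*\|^2-\|v_n\|^2+\frac{\ell_n}{\sigma_n}\|d_n\|^2.$$

The first two terms add up to $\|y_n-x^*\|^2+2\langle w_n-e_n,y_n-x^*\rangle$. Thus (3.3) and (3.5) give

$$E_n\ge\|y_n-x^*-e_n\|^2+\ell_n\Big(\frac1{\sigma_n}-\ell_n\Big)\|d_n\|^2\ge0. \tag{3.14}$$

By (3.2), (3.8) and (3.3),

$$\begin{aligned}\sigma_n\big(\|g_n\|^2-\|v_{n+1}\|^2\big)&=\sigma_n\|d_{n+1}\|^2+2\sigma_n\langle v_{n+1},d_{n+1}\rangle\\&\le-(2-\sigma_n)\|d_{n+1}\|^2-2\langle e_n,d_{n+1}\rangle\\&\le\ell_n\|d_n\|^2-(2-\sigma_n-\ell_n)\|d_{n+1}\|^2-\frac1{\ell_n}\|e_n+\ell_nd_{n+1}\|^2.\end{aligned}$$

Together with (3.6), this yields

$$E_{n+1}\le E_n-\frac1{\sigma_n}\Big(2-\sigma_n-\ell_n-\frac{\sigma_n}{\sigma_{n+1}}\ell_{n+1}\Big)\|d_{n+1}\|^2-\frac{\|e_n+\ell_nd_{n+1}\|^2}{\sigma_n\ell_n}. \tag{3.15}$$

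By (P2) and (3.14), it follows that $\sum\|d_n\|^2<+\infty$. Inserting $\|g_n\|^2\le(1-\rho_n)\|v_n\|^2+\rho_n\|e_n\|^2$ into (3.6) gives

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\rho_n\|v_n\|^2+\|d_n\|^2.$$

By Lemma 2.3, $\|x_n-x^*\|$ converges, and again $\sum\rho_nt_n^2<+\infty$.

**Step 5: $t_n\to0$.** Discarding finitely many indices, we may assume that $0<a\le\ell_n\le b<1$ for all $n$. Then $\|w_n\|\le t_n$. For $m>n$ put

$$T=t_n+\sum_{j=n}^{m-1}\rho_jt_j,$$

so that $\|x_k-y_n\|\le T$ for $n\le k\le m$. By (3.4) and Theorem 2.2, for every $k$,

$$y_n=P_C\Big(y_n+\frac{\lambda_k}{\lambda_n}w_n-\lambda_kF(y_n)\Big).$$

Since $P_C$ is nonexpansive, for $n<k\le m$ we get

$$\|y_k-y_n\|\le(1+1/a)T+b\|y_{k-1}-y_n\|.$$

By induction, $\|y_k-y_n\|\le KT$ for $n\le k\le m$, where $K=(1+1/a)/(1-b)$. Hence

$$t_m\le(1+3K)\Big(t_n+\sum_{j=n}^{m-1}\rho_jt_j\Big). \tag{3.16}$$

Let $\epsilon>0$. The set $I=\{n:t_n\le\epsilon\}$ is infinite, because $\sum\rho_n=+\infty$ and $\sum\rho_nt_n^2<+\infty$. For large $m\notin I$, let $n$ be the largest element of $I$ below $m$. Since $t_j>\epsilon$ for $n<j<m$, inequality (3.16) gives

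$$t_m\le(1+3K)\Big(3\epsilon+\frac1\epsilon\sum_{j>n}\rho_jt_j^2\Big).$$

Here $n\to\infty$ as $m\to\infty$. Thus $\limsup t_m\le3(1+3K)\epsilon$, and since $\epsilon$ was arbitrary, $t_m\to0$.

**Step 6: weak convergence.** As $s_n\le t_n\to0$, under either condition $\|x_n-x^*\|$ converges for every $x^*\in\Omega$. Also $x_n-y_n\to0$ and $w_n/\lambda_n\to0$. If $x_{n_k}\rightharpoonup z$, then $y_{n_k}\rightharpoonup z$, and (3.4) together with (A3) gives $z\in\Omega$. Lemma 2.5 completes the proof. □

For constant stepsizes we obtain the first two statements of the introduction.

**Corollary 3.2.** *Let the hypotheses of Proposition 2.6 hold and let $\lambda_n\equiv\lambda>0$. The sequences generated by (1.3) converge weakly to a point of $\Omega$ in each of the following cases:*

(i) *$\lambda<1/(2L)$, $(\rho_n)\subseteq[0,1]$ and $\sum\rho_n=+\infty$;*

(ii) *$\lambda<1/L$ and $\rho_n=(n+1)^{-a}$ with $0<a\le1$.*

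*Proof.* Here $\sigma_n=\rho_n$. In case (i), condition (P1) holds. In case (ii), the expression in (P2) tends to $2\lambda L<2$. □

*Remark 3.3.* If $\rho_n\equiv1$, condition (P1) reduces to $\limsup\lambda_n<1/(2L)$. Thus Theorem 3.1 contains Theorems 3.1 and 3.4 of [14], and it uses the hypotheses on $F$ only on $C$. In general, $\sigma_n\ge0$ means $\lambda_{n+1}\ge(1-\rho_n)\lambda_n$. We do not know whether this coupling can be removed from (P1).

*Remark 3.4 (Adaptive stepsizes).* Consider the rule from [4, 14]: $\lambda_0>0$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\Big\},$$

with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes. In [14] it is required that $\mu<1/2$. Under (A1)–(A3), the method (1.3) converges weakly in both of the following cases:

- $0<\mu<1/2$ and $0<\liminf\rho_n\le\limsup\rho_n<2/(1+2\mu)$;
- $1/2\le\mu<1$ and $\rho_n\to\rho\in(0,2(1-\mu))$.

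Indeed, $\lambda_n$ decreases to some $\lambda\ge\min\{\lambda_1,\mu/L\}>0$, so $\sigma_n-\rho_n\to0$. Inequality (3.3) holds with $L$ replaced by $L'=\mu/\lambda$, and $\lambda_nL'\to\mu$. Hence (P1), respectively (P2), holds with $L'$. Steps 1–4 use Lipschitz continuity only through (3.3). Step 5 is not needed, since $\liminf\rho_n>0$ and $\sum\rho_nt_n^2<+\infty$ already give $t_n\to0$.

For constant parameters we can determine the region of convergence under (A1)–(A3), including its boundary.

**Theorem 3.5.** *Let $\lambda,\rho,L>0$. The following statements are equivalent:*

(i) $\displaystyle\lambda L\le\ell^*(\rho):=\min\Big\{1-\frac\rho2,\ \frac1\rho-\frac12\Big\}$.

(ii) *For every problem in a real Hilbert space satisfying (A1)–(A3) with constant $L$, and for all starting points, the sequence $(x_n)$ generated by (1.3) with $\lambda_n\equiv\lambda$ and $\rho_n\equiv\rho$ converges weakly to a point of $\Omega$.*

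*Proof.* Example 4.2 below shows that (ii) implies (i). Assume (i). By enlarging $L$, we may suppose that $\ell:=\lambda L=\ell^*(\rho)$. We keep the notation of the previous proof. By Step 6, it suffices to show that $v_n\to0$, $d_n\to0$, and that $\|x_n-x^*\|$ converges for every $x^*\in\Omega$.

*Case 1: $\rho\le1$ and $\ell=1-\rho/2$.* Inequalities (3.14) and (3.15) hold with $\sigma_n=\rho$, and the coefficient of $\|d_{n+1}\|^2$ in (3.15) is zero. Hence $(E_n)$ converges and

$$e_n+\ell d_{n+1}\to0. \tag{3.17}$$

By (3.14), the sequences $(d_n)$, $(e_n)$ and $(y_n)$ are bounded, and so is $b_n:=\lambda F(y_n)$. From (3.7), (3.8) and (3.17),

$$\|d_{n+1}\|^2+\rho\langle b_n,d_{n+1}\rangle\le\ell\|d_{n+1}\|^2+o(1).$$

Since $1-\ell=\rho/2$, this says that $\|d_{n+1}\|^2\le-2\langle b_n,d_{n+1}\rangle+o(1)$. Multiply by $\ell$, and use (3.17) and $e_n=b_n-b_{n-1}$:

$$\ell\|d_{n+1}\|^2\le2\langle b_n,e_n\rangle+o(1)=\|b_n\|^2-\|b_{n-1}\|^2+\ell^2\|d_{n+1}\|^2+o(1). \tag{3.18}$$

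Also $\|d_{n+1}\|\le\|d_n\|+o(1)$, by (3.3) and (3.17). For fixed $N$, summing (3.18) over $N$ consecutive indices therefore gives

$$N\ell(1-\ell)\limsup_{n\to\infty}\|d_n\|^2\le\sup_{n\ge0}\|b_n\|^2.$$

As $N$ is arbitrary, $d_n\to0$. By (3.2), $\|v_{n+1}\|\le(1-\rho)\|v_n\|+o(1)$, so $v_n\to0$. Finally, $\|x_n-x^*\|^2=E_n+o(1)$ converges.

*Case 2: $1<\rho<2$ and $\ell=1/\rho-1/2$.* Put $c=2\ell\in(0,1)$, so that $\rho=2/(1+c)$. By (3.2),

$$-g_n=\frac{1-c}{1+c}\,v_n+\frac{2c}{1+c}\,\frac{e_n}c. \tag{3.19}$$

This is a convex combination, and therefore

$$(1+c)\|g_n\|^2=(1-c)\|v_n\|^2+2c\Big\|\frac{e_n}c\Big\|^2-\frac{2c(1-c)}{1+c}\Big\|v_n-\frac{e_n}c\Big\|^2.$$

As in [3, 14], we apply the parallelogram identity to $d_n=g_{n-1}-v_n$:

$$2\Big\|\frac{e_n}c\Big\|^2\le\frac12\|d_n\|^2=\|g_{n-1}\|^2+\|v_n\|^2-\frac12\|g_{n-1}+v_n\|^2.$$

Set $V_n=\|x_n-x^*\|^2+c\|g_{n-1}\|^2$. The last two relations and (3.6) give

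$$V_{n+1}\le V_n-\frac c2\|g_{n-1}+v_n\|^2-\frac{2c(1-c)}{1+c}\Big\|v_n-\frac{e_n}c\Big\|^2.$$

Thus $(V_n)$ converges, $(x_n)$ is bounded, $g_n+v_{n+1}\to0$ and $v_n-e_n/c\to0$. By (3.19), also $g_n+v_n\to0$. It follows that $v_{n+1}-v_n\to0$ and

$$x_{n+1}-x_n=g_n-v_n=-2v_n+o(1).$$

For each fixed $N$ we obtain $x_{n+N}-x_n=-2Nv_n+o(1)$. Boundedness of $(x_n)$ forces $v_n\to0$. Then $g_n\to0$, $d_n\to0$, and $\|x_n-x^*\|^2=V_n+o(1)$ converges. □

## 4. Examples on the optimality of the parameter conditions

The first example shows that two conditions of Corollary 3.2 cannot be weakened, even for monotone operators on $\mathbb R$.

**Example 4.1.** (a) Let $C=\mathscr H=\mathbb R$, $F(x)=Lx$ and $\lambda_n\equiv\lambda\ge1/L$. Fix any sequence $(\rho_n)$. Then $\Omega=\{0\}$, and (1.3) reads

$$y_n=x_n-\lambda Ly_{n-1},\qquad x_{n+1}=x_n-\rho_n\lambda Ly_n.$$

The linear map $(x_0,y_{-1})\mapsto(x_n,y_{n-1})$ has determinant $(-\lambda L)^n$, so it does not tend to zero. Hence, for some starting point, $(x_n)$ and $(y_n)$ do not both converge to the solution.

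(b) Let $C=[0,+\infty)$ and $F\equiv1$, so that $\Omega=\{0\}$. Then $x_{n+1}\ge x_n-\rho_n\lambda$. If $\sum\rho_n<+\infty$ and $x_0>\lambda\sum\rho_n$, the iterates stay away from the solution.

The next example completes the proof of Theorem 3.5.

**Example 4.2.** Let $\lambda L>\ell^*(\rho)$. If $\rho\ge2$, take $C=\{0\}\subset\mathbb R$ and $F=0$. Then $x_{n+1}=(1-\rho)x_n$, which does not converge for $x_0\ne0$.

Now let $0<\rho<2$. Rescaling $F$, we may assume that $\lambda=1$. We construct a periodic orbit for a problem on a polytope in $\mathbb R^4$.

*A periodic sequence in $\mathbb C\times\mathbb R\cong\mathbb R^3$.* Choose $\mu\in(\ell^*(\rho),L)$. If $\rho<1$, require also that $\mu<2/(2+\rho)$; this is possible because $1-\rho/2<2/(2+\rho)$. For an integer $N\ge2$ put $\theta=\pi/N$, $z=e^{i\theta}$, $S=|1-z|^2=2-2\cos\theta$, and

$$\beta=-\mu+\frac{\mu S+1-z}{1+\rho-\bar z},\qquad\omega=\frac{2-(2+\rho)\mu}{2-\rho}. \tag{4.1}$$

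These numbers satisfy

$$(z-1)(1+\mu+\beta\bar z)=-\rho(\mu+\beta),\qquad2(1-\omega-\mu)=\rho(\mu-\omega). \tag{4.2}$$

If $\rho<1$, then $\omega>0$ and we set $\kappa=\sqrt{\mu S/(4\omega)}$. If $\rho\ge1$, we set $\kappa=0$. Define the linear map $B(\zeta,r)=(\beta\zeta,\mu r)$ and the $2N$-periodic sequences

$$p_n=\big(z^n,(-1)^n\kappa\big),\qquad a_n=\big(\mu z^n,-\omega(-1)^n\kappa\big),\qquad q_n=p_n+a_n+Bp_{n-1}.$$

By (4.2),

$$q_{n+1}-q_n=-\rho(a_n+Bp_n). \tag{4.3}$$

For every integer $j$,

$$\langle a_n,p_n-p_{n+j}\rangle=\mu(1-\cos j\theta)-\omega\kappa^2\big(1-(-1)^j\big)\ge0. \tag{4.4}$$

This is clear for even $j$. For odd $j$ it follows from $1-\cos j\theta\ge S/2$ and the choice of $\kappa$.

The numbers

$$A=\langle a_n,p_n\rangle,\qquad\Delta=\langle a_n+Bp_n,p_n\rangle=\operatorname{Re}(\mu+\beta)+(\mu-\omega)\kappa^2$$

do not depend on $n$. Using $(1-z)^2=-zS$, we compute

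$$\operatorname{Re}(\mu+\beta)=S\,\frac{\mu\rho+\mu S/2+\rho/2-\cos\theta}{|1+\rho-z|^2}. \tag{4.5}$$

Let $N\to\infty$. For $\rho\ge1$,

$$\frac\Delta S\to\frac{2\mu\rho+\rho-2}{2\rho^2}>0.$$

For $\rho<1$,

$$\frac\Delta S\to\frac{2\mu\rho+\rho-2}{2\rho^2}+\frac{\mu(2\mu-1)}{2\big(2-(2+\rho)\mu\big)}=\frac{(2\mu+\rho-2)(1-\rho\mu)}{\rho^2\big(2-(2+\rho)\mu\big)}>0.$$

Moreover $\beta\to-\mu$, so $\|B\|\to\mu$. We fix $N$ such that $\Delta>0$ and $\|B\|<L$.

*The problem in $\mathbb R^4$.* Let $D\subset\mathbb R^3\times\mathbb R$ be the convex hull of $0$ and the points $(p_n,1)$. Define $\varphi$ on $D$ by $\varphi(0,0)=0$ and

$$\varphi(u,t)=t\Delta-\frac{\langle Bu,u\rangle}t\qquad(t>0).$$

The quotient $u/t$ is bounded on the convex set $D\setminus\{0\}$. Hence $\varphi$ has bounded gradient there and is continuous at $0$, so it is Lipschitz on $D$ with some constant $M$. Choose $h\ge1$ with $\|B\|+M/h\le L$, and set

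$$C=\{(u,ht):(u,t)\in D\},\qquad F(u,ht)=\Big(Bu,\frac{\varphi(u,t)}h\Big).$$

Extend $F$ to $\mathbb R^4$ by composing with $P_C$. Then $F$ is $L$-Lipschitz, and

$$\langle F(y),y\rangle=t^2\Delta\qquad\text{for }y=(u,ht)\in C.$$

This is positive for $y\ne0$, so testing (1.1) at the origin shows that no such $y$ is a solution. Since $F(0)=0$, we have $\Omega=\{0\}$, and (A1)–(A3) hold.

*The orbit.* Put $y_n=(p_n,h)$ and $x_n=(q_n,h)$. Then $F(y_n)=(Bp_n,A/h)$ and

$$x_n-F(y_{n-1})-y_n=(a_n,-A/h).$$

This vector is orthogonal to $0-y_n$, and by (4.4) its inner product with each $y_j-y_n$ is nonpositive. As $C$ is the convex hull of $0$ and the points $y_j$, Theorem 2.2 gives $y_n=P_C(x_n-F(y_{n-1}))$. By (4.3),

$$x_{n+1}-x_n=-\rho\big(x_n-y_n+F(y_n)-F(y_{n-1})\big).$$

Thus these sequences satisfy (1.3). Since $\|x_n\|\ge h$, they do not converge to the solution.

The operators of Example 4.2 satisfy (A2), but we do not claim that they are pseudo-monotone. For the pseudo-monotone subclass, the usual rotation example gives an upper bound.

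**Example 4.3.** Let $0<\rho<2$, $\lambda=1$ and $C=\mathscr H=\mathbb C\cong\mathbb R^2$. The first identity in (4.2) and formula (4.5) are valid for all real $\mu$ and $\theta$. Take $\mu=0$ and $\cos\theta=\rho/2$ in (4.1). Then

$$\operatorname{Re}\beta=0,\qquad|\beta|^2=\frac{2-\rho}{2+\rho}.$$

The linear operator $F(\zeta)=\beta\zeta$ is monotone, and $y_n=z^n$, $x_n=(1+\beta\bar z)z^n$ is a nonconvergent orbit of (1.3).

Consequently, for constant $\rho\le1$ and the problems of Proposition 2.6, the supremum of the values of $\lambda L$ that guarantee convergence lies between

$$1-\frac\rho2\qquad\text{and}\qquad\sqrt{\frac{2-\rho}{2+\rho}}=\Big(1-\frac\rho2\Big)\Big(1-\frac{\rho^2}4\Big)^{-1/2}.$$

Its exact value is not determined here.
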